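# Autocovariance Change Point Analysis for Heavy-tailed Time Series with Unknown Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how quickly an autocovariance change can be detected in a heavy-tailed, high-dimensional stream whose memory is unknown. First, we prove a self-normalized Fuk–Nagaev inequality for sample autocovariances. It holds for every linear process whose standardized innovations have a bounded moment of order $q>2$, and its constant does not depend on the filter. Next, we derive a detector with a closed-form, data-driven threshold whose false alarm probability is at most $\alpha$ over this entire class. We show that the minimax delay for an entrywise jump of size $\kappa$ near time $T$ in dimension $d$ is of exact order

$$
\frac{\log(\kappa^2dT/\alpha)}{\kappa^2}+\frac{(dT/\alpha)^{2/q}}{\kappa}.
$$

Hence no truncation or resampling scheme can keep a logarithmic delay when the tails are heavy and the memory is unrestricted. Finally, we recover the logarithmic delay under four moments for ARMA processes of bounded order with arbitrary roots.

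INDEX WORDS: autocovariance change point, unknown memory, self-normalization, heavy tails, minimax detection delay

# Chapter 1. Introduction

## 1.1 Overview

A change point detector needs a threshold, and for a time series the right threshold depends on the serial dependence. Han (2023) monitors the lag-$\ell$ autocovariance matrix of a heavy-tailed stream with truncated estimators. For a jump $\kappa$ at time $\Delta$, the stated delay is of order $\kappa^{-2}\log(d\Delta/\alpha)$. The threshold involves the unknown constants of a geometric dependence condition. In practice it is replaced by a block permutation quantile, or offline by a block bootstrap quantile, with no finite-sample guarantee.

This raises two questions. Can a threshold computed from the data be valid whatever the memory is? If so, does tail-robustness still deliver a logarithmic delay? We answer both for linear processes. The table gives the order of the optimal delay when the noise level is one and $\kappa\ge\Delta^{-1/3}$.

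| False alarms controlled over | Optimal delay |
|---|---|
| all filters, sub-Gaussian innovations | $\kappa^{-2}\log(d\Delta/\alpha)$ |
| ARMA filters of bounded order, four moments | $\kappa^{-2}\log(d\Delta/\alpha)$ |
| all filters, $q>2$ moments | $\kappa^{-2}\log(d\Delta/\alpha)+\kappa^{-1}(d\Delta/\alpha)^{2/q}$ |

Neither unknown memory nor heavy tails alone changes the order of the delay. Together they make it polynomial in $\Delta$, because an unknown filter can spread one large innovation over a long stretch that looks like a new regime.

## 1.2 Earlier work on offline detection

Tests for second-order changes include those of Picard (1985), Berkes et al. (2009) and Aue et al. (2009). Shao and Zhang (2010) use self-normalization to avoid estimating a long-run variance. These tests are calibrated by limit theorems under weak dependence.

Among nonasymptotic results, Wang et al. (2021) treat independent sub-Gaussian vectors, and Luo et al. (2026) treat sub-Gaussian mixing sequences. Xu et al. (2026) bound the error of truncated autocovariances under four moments and geometric functional dependence. In the dependent cases the guarantees involve the dependence parameters.

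There are reasons to doubt that this can be avoided. Pötscher (2002) shows that uniformly valid confidence sets for a spectral density at a point are uninformative over large classes. Bickel and Bühlmann (1996) show that the closure of the linear processes is very large when the innovation law is unrestricted. We bypass the first obstacle by never estimating the true autocovariance or spectrum. We exclude the second by a moment bound.

## 1.3 Earlier work on online detection

For independent data, nonasymptotic delay bounds are given by Yu et al. (2020) for means and by Moen (2025) for sub-Gaussian covariances. Tang et al. (2026) allow heavy tails and contamination. The upper bounds of Han (2023) allow dependence, but the lower bound there concerns independent Gaussian variables and follows Lai (1998). It therefore cannot show an interaction between tails and memory.

Our detector stops when two confidence intervals are disjoint, as in Shekhar and Ramdas (2023). What is new is that the intervals are valid for every filter, and that the resulting polynomial delay is unavoidable.

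## 1.4 Organization of this paper

Chapter 2 proves the self-normalized inequality. Chapter 3 gives the detectors and the minimax theorem. Proofs are at the end of each chapter.

## 1.5 Notation

Time intervals consist of integers. We write $|x|$ for the Euclidean norm, and $\|A\|$, $\|A\|_F$, $\|A\|_{\max}$ for the spectral, Frobenius and entrywise maximum norms. Further, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, $A^+$ is the pseudoinverse, and $\preceq$ is the positive semidefinite order. Recall that $0\preceq A\preceq B$ implies $\|A\|_F\le\|B\|_F$. We set $x^{2/\infty}=1$. Unless stated otherwise, positive constants $c,C$ depend only on $q$ and $\mu$ in Assumption 1 and may change between occurrences.

# Chapter 2. Self-normalized autocovariances for linear time series

This chapter shows that the sample autocovariances of different windows agree up to an observable radius. Section 2.1 describes the model, and Section 2.2 states the inequality.

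## 2.1 Problem Setup

**Assumption 1 (Tails).** *Let $q\in(2,\infty]$ and $\mu\ge1$. The innovations $\epsilon_{t,h}$, $t\in\mathbb Z$, $1\le h\le m$, are independent with mean zero and variance one. They satisfy $\mathbb E|\epsilon_{t,h}|^q\le\mu^q$ if $q<\infty$, and $\mathbb E\exp(\epsilon_{t,h}^2/\mu^2)\le2$ if $q=\infty$.*

**Assumption 2 (Linear structure).** *Let $p\ge0$ be an integer. There are real numbers $\phi_{i,j}$ and $d\times m$ matrices $A_s$ with $\sum_s\|A_s\|_F^2<\infty$ such that, for $t>p$ and $j\le d$,*

$$
Y_{t,j}-\sum_{i=1}^p\phi_{i,j}Y_{t-i,j}=X_{t,j},\qquad X_t=\sum_{s\in\mathbb Z}A_s\epsilon_{t-s}.\tag{2.1.1}
$$

Let $\mathcal L(q,\mu,p)$ be the class of all such laws of $\{Y_t\}_{t\ge1}$. The number $m$ and the initial values are arbitrary. Let $\mathcal A(q,\mu,p)$ be the ARMA subclass in which $A_s=0$ unless $0\le s\le p$.

**Remark 2.1.1.** Square summability is needed only to define $X_t$. Long memory, unbounded spectra, and noncausal or noninvertible filters are all allowed with $p=0$. Taking $p>0$ adds unit roots, explosive roots, polynomial trends and sinusoids of unknown frequency.

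Unlike the model of Han (2023), the class excludes nonlinear dynamics. Some structural restriction is necessary, since a stationary process that switches regime at rare random times reproduces a change point.

## 2.2 Self-normalized statistic

Fix a lag $\ell\ge0$. For $n\ge\max(\ell,1)$ and a window $W=(a,a+6n]$ with $a\ge0$, define

$$
\widehat\Sigma(W)=\frac1n\sum_{t=a+3n+1}^{a+4n}Y_{t-\ell}Y_t^\top,\qquad
\widehat v_j(W)=\frac1n\Big\{\sum_{h\in\mathbb Z}\Big(\sum_{t:\,t,t+h\in W}Y_{t,j}Y_{t+h,j}\Big)^2\Big\}^{1/2}.
$$

The normalizer uses all lags and has no bandwidth. By Parseval's identity,

$$
n^2\,\widehat v_j(W)^2=\int_0^1\Big|\sum_{t\in W}Y_{t,j}e^{2\pi\mathrm it\omega}\Big|^4d\omega.\tag{2.2.1}
$$

It is suggested by the variance formula of Bartlett (1946). Integrated squared periodograms are familiar in asymptotic theory (see Dette et al., 2011).

For a constant $C_*=C_*(q,\mu)$, put

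$$
\rho(n,\delta,d)=C_*\Big\{\sqrt{\frac{p+\log(d/\delta)}{n}}+\frac{(dn/\delta)^{2/q}}{n}\Big\}.
$$

**Theorem 2.2.1 (Self-normalized inequality).** *The constant $C_*$ can be chosen so that the following holds. For every law in $\mathcal L(q,\mu,p)$, every $n\ge\max(\ell,1)$ and every $\delta\in(0,1/2]$, there is a nonrandom matrix $\Theta$ with this property. For each window $W=(a,a+6n]$ there is an event $\mathcal E(W)$ of probability at least $1-\delta$ on which*

$$
|\widehat\Sigma_{jk}(W)-\Theta_{jk}|\le\rho(n,\delta,d)\sqrt{\widehat v_j(W)\,\widehat v_k(W)}\qquad\text{for all }j,k\le d.
$$

*The event $\mathcal E(W)$ is determined by $\{X_t:a+p<t\le a+6n\}$.*

**Remark 2.2.1.** The center $\Theta$ cannot be taken to be the true autocovariance. A unit-variance Gaussian autoregression with root very close to one is nearly constant on the window, and that constant may happen to be small. The matrix $\Theta$ is the expected sample autocovariance after a few dominant components have been filtered out. For change point analysis it matters only that $\Theta$ is the same for all windows.

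**Corollary 2.2.1.** *Let $d=1$ and $q<\infty$. For every law in $\mathcal L(q,\mu,0)$, any two windows of length $6n$ and every $x>0$,*

$$
\mathbb P\Big(\sqrt n\,|\widehat\Sigma(W)-\widehat\Sigma(W')|>x\{\widehat v(W)+\widehat v(W')\}\Big)\le Ce^{-cx^2}+Cn^{1-q/4}x^{-q/2}.
$$

To see this, apply the theorem to both windows with $\delta=e^{-(x/2C_*)^2}+n^{1-q/4}(2C_*/x)^{q/2}$. The claim is trivial if $\delta>1/2$. For $q\ge4$, the bound has the form obtained by Fuk and Nagaev (1971) for independent summands.

## 2.3 Proofs for chapter 2

### 2.3.1 Two lemmas on independent variables

In this subsection $x=\sum_ib_i\epsilon_i$, where the $\epsilon_i$ satisfy Assumption 1 and the nonzero vectors $b_i$ satisfy $\sum_i|b_i|^2<\infty$. Write $S=\operatorname{Cov}(x)$. It suffices to prove both lemmas for finite sums. The general case follows from $L^2$ convergence and Fatou's lemma along an almost surely convergent subsequence.

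Both lemmas are heavy-tailed variants of known sub-Gaussian inequalities (see Rudelson and Vershynin, 2013).

**Lemma 2.3.1.** *If $S\ne0$, then $\mathbb P(|x|^2<\operatorname{tr}S/64)\le C\exp(-c\operatorname{tr}S/\|S\|)$.*

*Proof.* Choose $K=K(q,\mu)\ge4$ with $\mathbb E\epsilon_i^2\mathbb 1\{|\epsilon_i|>K\}\le1/16$. Then $\mathbb P(|\epsilon_i|>K)\le1/16$. Given $|\epsilon_i|\le K$, the second moment of $\epsilon_i$ is at least $15/16$ and its mean is at most $1/15$ in absolute value. Its conditional variance is therefore at least $1/2$.

Let $J=\{i:|\epsilon_i|\le K\}$. Since $|b_i|^2\le\|S\|$, Hoeffding's inequality gives $\sum_{i\in J}|b_i|^2\ge\operatorname{tr}S/2$ outside an event of probability $\exp(-c\operatorname{tr}S/\|S\|)$.

Condition on such a $J$ and on $\{\epsilon_i\}_{i\notin J}$. Now $|x|$ is a convex $\|S\|^{1/2}$-Lipschitz function of independent variables in $[-K,K]$, and its second moment is at least $\operatorname{tr}S/4$. By Talagrand (1996), it deviates from its median by more than $t$ with probability at most $4\exp\{-t^2/(16K^2\|S\|)\}$.

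The median is thus at least $(\operatorname{tr}S)^{1/2}/2-C\|S\|^{1/2}$. This proves the claim when $\operatorname{tr}S/\|S\|$ exceeds a large constant. Otherwise the claim is trivial. $\square$

**Lemma 2.3.2.** *Let $q<\infty$, $0<\eta\le1/e$ and $L=\log(1/\eta)$. Suppose that $\mu^q\sum_i|b_i|^q\le\eta\tau^q$. For any matrix $M$ with $\|M\|\le1$,*

$$
\mathbb P\Big(|x^\top Mx-\mathbb Ex^\top Mx|>C\{\sqrt L\|S\|_F+L\|S\|+\tau^2\},\ \ \max_i|b_i\epsilon_i|\le\tau\Big)\le C\eta^2.
$$

*For $q=\infty$ the same holds with $\tau=0$ and without the condition on the maximum.*

*Proof.* We may take $M$ symmetric. The matrix $G=(b_i^\top Mb_l)_{i,l}$ satisfies

$$
\|G\|_F\le\|S\|_F,\qquad\|G\|\le\|S\|,\qquad|Ge_l|\le\|S\|^{1/2}|b_l|.
$$

For $q=\infty$ the claim is the Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1). Let $q<\infty$.

**Step 1: Truncation.** Call $i$ *large* if $|b_i\epsilon_i|>\tau/L$. Put $\bar\eta=\eta L^q\le C\sqrt\eta$. Then

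$$
\sum_i\mathbb E|b_i\epsilon_i|^r\mathbb 1\{i\text{ large}\}\le(\tau/L)^r\bar\eta,\qquad r=0,1,2.\tag{2.3.1}
$$

Let $\xi_i$ be the centered version of $\epsilon_i\mathbb 1\{i\text{ not large}\}$, and let $x^\circ=\sum_ib_i\xi_i$. We have $|b_i\xi_i|\le2\tau/L$ and $0\le1-\operatorname{Var}\xi_i\le2\mathbb E\epsilon_i^2\mathbb 1\{i\text{ large}\}$. By (2.3.1),

$$
x=x^\circ+x_0+\sum_{i\text{ large}}b_i\epsilon_i,\qquad|\mathbb Ex^\top Mx-\mathbb Ex^{\circ\top}Mx^\circ|\le C\tau^2,
$$

where $x_0$ is nonrandom and $|x_0|\le C\tau$.

**Step 2: Large terms.** Four or more indices are large with probability at most $\bar\eta^4\le C\eta^2$.

For a fixed $w$ with $|w|\le1$, Bernstein's inequality gives

$$
|w^\top x^\circ|\le U:=C(\sqrt{L\|S\|}+\tau)
$$

with probability at least $1-\eta^2$. The same holds with one summand of $x^\circ$ removed. We apply this in the direction of $Mx_0$. We also apply it with $w=Mb_i/|b_i|$ to $x^\circ-b_i\xi_i$, which is independent of $\epsilon_i$. Outside an event of probability $\bar\eta\eta^2$, every large $i$ then satisfies $|b_i^\top Mx^\circ|\le|b_i|(U+2\tau)$.

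Outside these exceptional events, $\max_i|b_i\epsilon_i|\le\tau$ implies

$$
|x^\top Mx-x^{\circ\top}Mx^\circ|\le C\tau(U+\tau)\le C(L\|S\|+\tau^2).
$$

**Step 3: Bounded terms.** The diagonal part of $x^{\circ\top}Mx^\circ$ is a sum of independent terms bounded by $4\tau^2/L^2$. Its variance is at most $\sum_i\mathbb E|b_i\xi_i|^4$. This is at most $16\mu^4\|S\|_F^2$ if $q\ge4$, and at most $16\eta\tau^4$ if $q<4$. By Bernstein's inequality, the diagonal part is within $C(\sqrt L\|S\|_F+\tau^2)$ of its mean with probability at least $1-\eta^2$.

For the off-diagonal part we use Giné et al. (2000, Theorem 3.3) with the decoupling theorem of de la Peña and Montgomery-Smith (1995). For independent centered $\xi_i$ with variance at most one and $|\xi_i|\le a_i$, they give

$$
\Big|\sum_{i\ne l}G_{il}\xi_i\xi_l\Big|\le C\Big\{\sqrt t\|G\|_F+t\|G\|+t^{3/2}\max_la_l|Ge_l|+t^2\max_{i,l}a_ia_l|G_{il}|\Big\}
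$$

with probability at least $1-Ce^{-t}$. Take $t=2L$ and $a_i=2\tau/(L|b_i|)$. The last two terms are then at most $C(\sqrt{L\|S\|}\,\tau+\tau^2)$. Combining the three steps proves the lemma. $\square$

### 2.3.2 Proof of Theorem 2.2.1

We split the data into a low-rank part, which $\widehat v$ bounds for every sequence, and a remainder, whose covariance $\widehat v$ bounds with high probability. The split uses the diagonal averaging of singular spectrum analysis (Golyandina et al., 2001), with population eigenvectors. It appears only in the proof.

Put $N=2n$ and relabel time so that $W=(0,3N]$. Let

$$
\eta=c_0\delta/d,\qquad L=\log(1/\eta),\qquad\nu=p+\lceil C_0L\rceil,
$$

with $c_0$ small and $C_0\ge1$ large. In Steps 1–4 we fix a coordinate and omit its index.

**Step 1: Decomposition.** For $1\le s\le2N-1$, let $y_s=(Y_{s+1},\dots,Y_{s+N})^\top$. Let $E_s$ be the $N\times N$ matrix that places a vector at times $(s,s+N]$, pads it with zeros, and restricts it to $(N,2N]$. Then $\|E_s\|\le1$. Each time in $(N,2N]$ is covered exactly $N$ times, so

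$$
y_N=\frac1N\sum_sE_sy_s.
$$

Let $D$ be the matrix of the recursion (2.1.1), so that $Dy_s=(X_{s+p+1},\dots,X_{s+N})^\top$. Let $\Pi_0$ be the orthogonal projection onto its kernel, with $\Pi_0=I$ if $N\le p$. Its rank is at most $p$. The vector

$$
z_s=(I-\Pi_0)y_s=D^+Dy_s
$$

is a fixed linear function of $X_{s+p+1},\dots,X_{s+N}$. Its covariance $\Gamma$ depends neither on $s$ nor on the window, and $\Gamma\Pi_0=0$.

Let $\lambda$ be the $\nu$-th largest eigenvalue of $\Gamma$, with $\lambda=0$ if $\nu>N$. Obtain $\Gamma_\lambda$ from $\Gamma$ by lowering every eigenvalue above $\lambda$ to $\lambda$. With $H=\|\Gamma_\lambda\|_F$,

$$
\nu\lambda^2\le H^2,\qquad\operatorname{tr}\Gamma_\lambda\le\sqrt NH.\tag{2.3.2}
$$

Let $\Pi$ be $\Pi_0$ plus the projection onto the eigenvectors of $\Gamma$ with eigenvalue above $\lambda$. It is an orthogonal projection of rank at most $2\nu$, and $\operatorname{Cov}((I-\Pi)z_s)\preceq\Gamma_\lambda$. We have $y_N=u+x$, where

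$$
u=\frac1N\sum_sE_s\Pi y_s,\qquad x=\frac1N\sum_sE_s(I-\Pi)z_s.
$$

**Step 2: The remainder.** There are fewer than $2N$ values of $s$, so the Cauchy–Schwarz inequality gives $\operatorname{Cov}(x)\preceq(2/N)\sum_sE_s\Gamma_\lambda E_s^\top$. Hence

$$
\|\operatorname{Cov}(x)\|\le4\lambda,\qquad\|\operatorname{Cov}(x)\|_F\le4H,\qquad\mathbb E|x|^2\le4\sqrt NH.\tag{2.3.3}
$$

Time invariance of the filter gives $(I-\Pi)z_s=\sum_{t,h}w_{s-t,h}\epsilon_{t,h}$, with $\sum_{t,h}|w_{t,h}|^2\le\operatorname{tr}\Gamma_\lambda$. Thus $x=\sum_{t,h}b_{t,h}\epsilon_{t,h}$, where

$$
|b_{t,h}|^2=\Big|\frac1N\sum_sE_sw_{s-t,h}\Big|^2\le\frac2N\sum_s|w_{s-t,h}|^2\le\frac{2H}{\sqrt N}.
$$

For $q<\infty$, this and (2.3.3) yield $\sum|b_{t,h}|^q\le2N(2H/\sqrt N)^{q/2}$. The hypothesis of Lemma 2.3.2 therefore holds with

$$
\tau^2=2\mu^2(2N/\eta)^{2/q}H/\sqrt N.
$$

By Markov's inequality, $\max|b_{t,h}\epsilon_{t,h}|\le\tau$ with probability at least $1-\eta$. For $q=\infty$ put $\tau=0$. Define

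$$
B=\sqrt\nu H+\tau^2.
$$

By (2.3.2) and (2.3.3), the deviation bound in Lemma 2.3.2 is at most $CB$.

**Step 3: The low-rank part.** Let $\widehat\Gamma=N^{-1}\sum_sy_sy_s^\top$. Set the data to zero outside $W$ and extend this sum to all $s\in\mathbb Z$. This adds positive semidefinite terms and produces the Toeplitz matrix with entries $N^{-1}\sum_tY_tY_{t+i-i'}$. Each diagonal has at most $N$ entries, so

$$
\|\widehat\Gamma\|_F\le\sqrt N\,\widehat v.\tag{2.3.4}
$$

Consequently, for every realization,

$$
e:=\frac1N\sum_s|\Pi y_s|^2=\langle\widehat\Gamma,\Pi\rangle\le\sqrt{2\nu N}\,\widehat v,\qquad|u|^2\le2e.\tag{2.3.5}
$$

**Step 4: An observable bound for $H$.** Suppose $\lambda>0$, since otherwise $H=0$. Let $F=\Gamma_\lambda(\Gamma^+)^{1/2}$. Then $F^2\preceq\Gamma_\lambda$ and $\operatorname{Cov}(Fz_s)=\Gamma_\lambda^2$. This covariance has trace $H^2$ and norm $\lambda^2$. Lemma 2.3.1 and (2.3.2) give

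$$
\mathbb P(|Fz_s|^2<H^2/64)\le Ce^{-c\nu}.
$$

Apply Markov's inequality to the number of such $s$. For $C_0$ large, with probability at least $1-\eta$, at least half of the indices satisfy $|Fz_s|^2\ge H^2/64$. No independence between indices is needed.

Since $y_s^\top\Gamma_\lambda y_s=z_s^\top\Gamma_\lambda z_s\ge|Fz_s|^2$, on this event (2.3.4) gives

$$
H^2/128\le\langle\widehat\Gamma,\Gamma_\lambda\rangle\le\sqrt N\,\widehat v\,H.
$$

So $H\le128\sqrt N\,\widehat v$. Together with (2.3.5),

$$
B+e\le C\,\widehat v\,\{\sqrt{\nu N}+(N/\eta)^{2/q}\}.\tag{2.3.6}
$$

**Step 5: Conclusion.** Restore the coordinate indices. We have $n\widehat\Sigma_{jk}=y_{N,j}^\top My_{N,k}$, where $M_{i-\ell,i}=1$ for $n<i\le N$ and all other entries vanish. Note that $\|M\|\le1$. Define

$$
\Theta_{jk}=n^{-1}\mathbb E\,x_j^\top Mx_k.
$$

This does not depend on the window, because $X$ is second-order stationary.

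Below, each use of Lemma 2.3.2 excludes probability $C\eta^2$ within the event that the $d$ maxima of Step 2 are bounded as stated. If $B_j=0$ then $x_j=0$, and the terms containing it vanish.

First apply the lemma to the stacked vector $(x_j/\sqrt{B_j},\,x_k/\sqrt{B_k})$. Its covariance is dominated by twice its block diagonal. For $q<\infty$, the hypothesis and the bound on the maximum hold with $\tau=2$. We obtain

$$
|x_j^\top Mx_k-n\Theta_{jk}|\le C\sqrt{B_jB_k}.\tag{2.3.7}
$$

Next, by the Cauchy–Schwarz inequality,

$$
|u_j^\top Mx_k|=\Big|\frac1N\sum_s(\Pi_jy_{s,j})^\top\Pi_jE_s^\top Mx_k\Big|\le\sqrt{e_j}\,(x_k^\top Q_jx_k)^{1/2},
$$

where $Q_j=N^{-1}\sum_sM^\top E_s\Pi_jE_s^\top M$. This matrix is nonrandom and positive semidefinite, with $\|Q_j\|\le2$ and $\operatorname{tr}Q_j\le4\nu$. Hence $\mathbb Ex_k^\top Q_jx_k\le16\nu\lambda_k\le16B_k$, and the lemma gives

$$
x_k^\top Q_jx_k\le CB_k.\tag{2.3.8}
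$$

The term $x_j^\top Mu_k$ is handled in the same way with $M^\top$ in place of $M$. Finally, $|u_j^\top Mu_k|\le2\sqrt{e_je_k}$.

Let $\mathcal E(W)$ be the event that the counting statement of Step 4 holds for every coordinate, and that (2.3.7), (2.3.8) and its transposed version hold for every pair. It depends only on the vectors $z_{s,j}$, and hence only on the stated values of $X$. Its complement has probability at most $2d\eta+Cd^2\eta^2\le\delta$ when $c_0$ is small. On $\mathcal E(W)$,

$$
n|\widehat\Sigma_{jk}-\Theta_{jk}|\le C\sqrt{(B_j+e_j)(B_k+e_k)}.
$$

The theorem follows from (2.3.6). $\square$

# Chapter 3. Change point detection for streams with unknown memory

We now turn the inequality into monitoring procedures. Section 3.2 treats all linear processes, Section 3.3 treats ARMA processes, and Section 3.4 determines the minimax delay. Throughout, $0<\alpha\le1/2$.

## 3.1 Problem Setup

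**Assumption 3 (Change point).** *We observe $Y_t=Y_t^0$ for $t\le\Delta$ and $Y_t=Y_t^1$ for $t>\Delta$. The processes $Y^0,Y^1$ are centered and second-order stationary, with arbitrary joint law. Their lag-$\ell$ autocovariance matrices $\Sigma^0,\Sigma^1$ satisfy $\|\Sigma^1-\Sigma^0\|_{\max}\ge\kappa>0$.*

**Assumption 4 (Noise level).** *For $i=0,1$ and every window of length $6n$ with $n\ge\max(\ell,1)$, the statistics computed from $Y^i$ satisfy*

$$
\mathbb E|\widehat\Sigma_{jk}-\Sigma^i_{jk}|\le v/\sqrt n,\qquad\mathbb E\,\widehat v_j\le v\qquad\text{for all }j,k.
$$

Assumption 4 is used only to bound the delay. False alarm control does not need it, and the thresholds do not involve $v$.

**Lemma 3.1.1.** *A process in $\mathcal L(4,\mu,0)$ with $\max_j\sum_h\operatorname{Cov}(X_{0,j},X_{h,j})^2\le s^2$ satisfies the bounds of Assumption 4 with $v=C(\mu)s$.*

## 3.2 Detection algorithm

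Let $W_{n,g}=(6n(g-1),6ng]$. We say that two windows *disagree at $(j,k)$ with radius $\rho$* if

$$
|\widehat\Sigma_{jk}(W)-\widehat\Sigma_{jk}(W')|>\rho\Big\{\sqrt{\widehat v_j(W)\widehat v_k(W)}+\sqrt{\widehat v_j(W')\widehat v_k(W')}\Big\}.
$$

> **Algorithm 1.**
>
> **Input:** $(q,\mu,p)$, the lag $\ell$, and levels $\delta_{n,g}\ge0$ for $n\ge\max(\ell,1)$, $g\ge2$, with sum at most $\alpha/2$.
>
> For each $(n,g)$ with $\delta_{n,g}>0$, compare $W_{n,g-1}$ with $W_{n,g+1}$ at time $6n(g+1)$, using radius $\rho(n,\delta_{n,g},d)$.
>
> **Output:** the first time $\widehat\Delta$ at which a comparison disagrees at some entry.

The *default levels* are

$$
\delta_{n,g}=\frac{\alpha}{6g\,\log_2^2(g)\log_2^2(2n)}
$$

when $n$ is a power of two, and zero otherwise. Their sum is at most $\alpha(\pi^2/6)^2/6<\alpha/2$.

**Theorem 3.2.1.** *Algorithm 1 satisfies $\mathbb P(\widehat\Delta<\infty)\le\alpha$ for every law in $\mathcal L(q,\mu,p)$.*

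*Under Assumptions 3 and 4, let $\beta\in(0,1)$, $\bar\kappa=\beta\kappa/v$ and*

$$
D=C\Big\{\ell+1+\frac{p+\log(d\Delta/\alpha)}{\bar\kappa^2}+\frac{(d\Delta\log^4(\Delta)/\alpha)^{2/q}}{\bar\kappa}\Big\}.
$$

*If $D\le\Delta$, then with the default levels $\mathbb P(\widehat\Delta\le\Delta+D)\ge1-\beta$.*

In particular, if $Y^0$ belongs to $\mathcal L(q,\mu,p)$, the alarm falls in $(\Delta,\Delta+D]$ with probability at least $1-\alpha-\beta$. No calibration sample is required. We have not optimized $C_*$, so the result concerns rates and not numerical critical values.

**Remark 3.2.1 (Offline detection).** Suppose each segment of a sample follows some law in $\mathcal L(q,\mu,p)$, and run all comparisons without stopping. The same union bound shows that, with probability at least $1-\alpha$, the span of every disagreeing comparison contains a change point.

## 3.3 Tail-robust voting for ARMA processes

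In an ARMA process, a past shock affects a later window only through a solution of the homogeneous recursion. The event $\mathcal E(W)$ does not depend on such solutions, however persistent they are. This permits a majority vote, as in the median-of-means method (Nemirovsky and Yudin, 1983).

> **Algorithm 2.**
>
> **Input:** $(\mu,p)$, the lag $\ell$ and the default levels. Set $q=4$ and $K=K_{n,g}=\lceil\log_2(d^2/\delta_{n,g})\rceil$.
>
> For each $(n,g)$ with $\delta_{n,g}>0$ and $g>K$, compare $W_{n,g-i}$ with $W_{n,g+i}$ for $i=1,\dots,K$ at time $6n(g+K)$, using radius $\rho(n,1/64,2)$.
>
> **Output:** the first time $\widehat\Delta$ at which more than $K/2$ of these pairs disagree at the same entry.

**Theorem 3.3.1.** *Algorithm 2 satisfies $\mathbb P(\widehat\Delta<\infty)\le\alpha$ for every law in $\mathcal A(4,\mu,p)$.*

*Under Assumptions 3 and 4, let $\beta\in(0,1)$, $\bar\kappa=\beta\kappa/v$ and*

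$$
D=C\{\ell+1+(p+1)\bar\kappa^{-2}\}\log(d\Delta/\alpha).
$$

*If $D\le\Delta$, then $\mathbb P(\widehat\Delta\le\Delta+D)\ge1-\beta$.*

**Remark 3.3.1 (Spectral norm).** Suppose all coordinates share their autoregressive coefficients. We may then run Algorithm 2 on the projections onto a $1/4$-net of the unit sphere, of size at most $9^d$. Their entrywise jump is at least $\|\Sigma^1-\Sigma^0\|/2$. If the projections satisfy Assumption 4, the theorem holds for the spectral jump with $\log d$ replaced by $d$. The cost of this version is exponential in $d$.

## 3.4 Lower bound and minimax delay

Let $D^*$ be the smallest integer $D$ for which some stopping time $\widehat\Delta$ has both of the following properties:

(a) $\mathbb P(\widehat\Delta<\infty)\le\alpha$ for every law in $\mathcal L(q,\mu,p)$.

(b) $\mathbb P(\widehat\Delta\le\Delta+D)\ge3/4$ whenever Assumptions 3 and 4 hold with $v=1$ and $T\le\Delta<2T$.

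**Theorem 3.4.1 (Minimax delay).** *Let $q\in(2,\infty]$, with $\mu\ge2\sqrt q$ if $q<\infty$ and $\mu\ge2$ otherwise. Put*

$$
R=\frac{\log(\kappa^2dT/\alpha)}{\kappa^2}+\frac{(dT/\alpha)^{2/q}}{\kappa}.
$$

*There are $c,C>0$, depending only on $(q,\mu,p,\ell)$, such that*

$$
cR\le D^*\le CR
$$

*whenever $\alpha\le1/64$, $T^{-1/2}\le\kappa\le c$ and $R\le cT$.*

The upper bound is attained by Algorithm 1 with levels chosen for $(T,\kappa)$. The default levels need neither quantity and lose only logarithmic factors.

The lower bound uses explicit alternatives. Let $G_t$ be i.i.d. $N(0,I_d)$. Independently of $G$, let $w_t$ be either i.i.d. $N(0,1)$ or the *chirp*

$$
w_t=\sqrt2\cos\{2\pi(\sqrt2t^2+Ut+V)\},
$$

where $U,V$ are independent and uniform on $[0,1]$. Both choices are stationary white noises with symmetric law. Put $Z_t=w_t$ if $\ell=0$, and $Z_t=w_t+w_{t-\ell}$ otherwise. The lag-$\ell$ autocovariance of $Z$ is then one. With $\mathbf e_j$ the $j$-th coordinate vector, let $\mathbb P_{\Delta,j}$ be the law of

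$$
Y_t=G_t+\mathbb 1\{t>\Delta\}\sqrt\theta\,Z_t\,\mathbf e_j.\tag{3.4.1}
$$

**Proposition 3.4.1.** *Let $\alpha\le1/64$, $0<\theta\le1/8$ and $1\le n\le T$. Suppose that $\mathbb P_{\Delta,j}(\Delta<\widehat\Delta\le\Delta+n)>1/2$ for all $T\le\Delta<2T$ and $j\le d$.*

*(i) If $w$ is Gaussian and the false alarm probability under i.i.d. $N(0,I_d)$ data is at most $\alpha$, then*

$$
n\ge\frac1{17\theta^2}\log\frac{\theta^2dT}{8\alpha}.
$$

*(ii) Let $q<\infty$ and $\mu\ge2\sqrt q$. Suppose the false alarm probability is at most $\alpha$ for every finite-order moving average in $\mathcal L(q,\mu,0)$. Then, for an absolute constant $c>0$,*

$$
n\ge\frac{c\mu^2(dT/\alpha)^{2/q}}{\theta}\ \text{ for the chirp},\qquad n\log(2n)\ge\frac{c\mu^2(dT/\alpha)^{2/q}}{\theta}\ \text{ for Gaussian }w.
$$

**Remark 3.4.1.** Part (i) shows that Theorem 3.3.1 has the optimal order for fixed $p,\ell,\beta,v$ and $\kappa\ge\Delta^{-1/3}$.

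Part (ii) applies to every stopping rule, including a truncated CUSUM with a resampled threshold. With $q=4$ and fixed $d,\alpha,\theta$, validity over all moving averages forces a delay of order at least $\sqrt T/\log T$, even for a change between two Gaussian processes. Each of these moving averages satisfies the moment and dependence assumptions of Han (2023) with some constants. A logarithmic delay therefore requires prior knowledge about the memory. The factor $\mu^2$ shows that a known moment bound is also necessary.

## 3.5 Proofs for chapter 3

### 3.5.1 Proof of Lemma 3.1.1

Write the middle $2n$ observations of coordinate $j$ as $\Psi_j\epsilon$. Their Toeplitz covariance $S_j$ satisfies $\|S_j\|_F^2\le2ns^2$. With $M$ as in Section 2.3.2, independence and the fourth moment bound give

$$
\operatorname{Var}(n\widehat\Sigma_{jk})\le C\|\Psi_j^\top M\Psi_k\|_F^2=C\operatorname{tr}(S_jMS_kM^\top)\le Cns^2.
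$$

As $\widehat\Sigma$ is unbiased, the first bound follows.

Every complex linear form $\zeta$ in the innovations satisfies $\mathbb E|\zeta|^4\le C(\mathbb E|\zeta|^2)^2$. By (2.2.1) and Parseval's identity,

$$
n^2\,\mathbb E\widehat v_j^2\le C\sum_{|h|<6n}(6n-|h|)^2\operatorname{Cov}(X_{0,j},X_{h,j})^2\le Cn^2s^2.\qquad\square
$$

### 3.5.2 Proof of Theorem 3.2.1

The two windows of a comparison share $n$ and $\delta$, and hence share $\Theta$. By Theorem 2.2.1 they disagree with probability at most $2\delta_{n,g}$. Summing over $(n,g)$ bounds the false alarm probability.

Now let $W$ precede the change and let $W'$ follow it. Let $(j,k)$ be an entry whose jump is at least $\kappa$. If the windows do not disagree there, then their two estimation errors and the threshold sum to at least $\kappa$. By Assumption 4 and Markov's inequality,

$$
\mathbb P(W,W'\text{ do not disagree at }(j,k))\le2v(n^{-1/2}+\rho)/\kappa.\tag{3.5.1}
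$$

Take a power of two $n$ with $D/24<n\le D/12$, and put $g=\lceil\Delta/(6n)\rceil\ge2$. The windows $W_{n,g\pm1}$ lie on opposite sides of the change and are compared before time $\Delta+12n$.

Since $ng\le\Delta$, we have $n/\delta_{n,g}\le C\Delta\log^4(\Delta)/\alpha$ and $\log(d/\delta_{n,g})\le C\log(d\Delta/\alpha)$. If the constant in $D$ is large, then $n\ge\ell$ and $n^{-1/2}+\rho\le\bar\kappa/2$. The right side of (3.5.1) is then at most $\beta$. $\square$

### 3.5.3 Proof of Theorem 3.3.1

Fix $(n,g)$ and $(j,k)$. Apply Theorem 2.2.1 to the bivariate process $(Y_{t,j},Y_{t,k})$ with $\delta=1/64$. In the ARMA class, $\{X_t:a+p<t\le a+6n\}$ depends only on innovations inside the window. The events $\mathcal E(W)$ of disjoint windows are therefore independent.

An alarm at this entry requires more than $K/2$ of the $2K$ events to fail. This has probability at most $2^{2K}64^{-K/2}=2^{-K}\le\delta_{n,g}/d^2$. A union bound proves the first claim.

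For the delay, note that $\rho(n,1/64,2)\le C\sqrt{(p+1)/n}$. Let $n$ be the least power of two above $\ell+1+C_1(p+1)\bar\kappa^{-2}$. For $C_1$ large, the right side of (3.5.1) is at most $\beta/2$.

Put $g=\lceil\Delta/(6n)\rceil$. If the constant in $D$ is large, then $g\ge2$, $K\le C\log(d\Delta/\alpha)$ and $6n(K+1)\le D\le\Delta$. Thus $g>K$, and the vote takes place before time $\Delta+D$. All $K$ pairs straddle the change. By Markov's inequality, the probability that at least half of them fail to disagree is at most $\beta$. $\square$

### 3.5.4 Proof of Proposition 3.4.1

Write $\mathcal C_\Delta=\{\Delta<\widehat\Delta\le\Delta+n\}$.

**Step 1: Part (i).** We use disjoint alarm windows, as in Lai (1998). Let $\mathbb P_0$ be the i.i.d. Gaussian law. Among $\Delta=T,T+n,\dots$ below $2T$, some $\Delta$ has $\mathbb P_0(\mathcal C_\Delta)\le\alpha n/T$.

Let $\Lambda_j$ be the likelihood ratio of $\mathbb P_{\Delta,j}$ to $\mathbb P_0$ up to time $\Delta+n$. Under $\mathbb P_0$ these ratios are independent with mean one. The covariance $S$ of $(Z_1,\dots,Z_n)$ has norm at most four, so

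$$
\mathbb E_0\Lambda_j^2=\det(I-\theta^2S^2)^{-1/2}\le e^{16\theta^2n}.
$$

The Cauchy–Schwarz inequality, applied to $d^{-1}\sum_j\Lambda_j$, gives

$$
\frac14<\frac{\alpha n}{T}\Big(1+\frac{e^{16\theta^2n}}d\Big).
$$

Hence $ne^{16\theta^2n}\ge dT/(8\alpha)$. The claim follows from $\theta^2n\le e^{\theta^2n}$.

**Step 2: Flat sequences.** Call $a\in\mathbb R^n$ *flat* if $\sup_\omega|\sum_{t\le n}a_te^{2\pi\mathrm it\omega}|\le b$. We choose $b$ so that $(Z_1,\dots,Z_n)$ is flat with probability at least $3/4$.

For every real quadratic irrational $\gamma$,

$$
\sup_\omega\Big|\sum_{t=1}^ne^{2\pi\mathrm i(\gamma t^2+\omega t)}\Big|\le C(\gamma)\sqrt n\tag{3.5.2}
$$

(Hardy and Littlewood, 1914; see also Fiedler et al., 1977). The bound holds on any $n$ consecutive integers, since a shift changes only $\omega$ and a constant phase. For the chirp we may thus take $b^2=Cn$.

For Gaussian $w$, take $b^2=Cn\log(2n)$. By Bernstein's inequality for trigonometric polynomials, the supremum is at most twice the maximum over $\lceil4\pi n\rceil$ equally spaced frequencies. At each frequency the real and imaginary parts are Gaussian with variance at most $4n$, so a union bound applies.

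**Step 3: Null processes.** Put $\varpi=8\alpha/(dT)$ and $h=\sqrt\theta\,b$. Suppose, for a contradiction, that $h\varpi^{1/q}\le\mu/2$.

Let $\zeta_{t,j}$ be independent, equal to $\pm1$ with probability $\varpi/2$ each and to zero otherwise. For $a\in\mathbb R^n$, let $\mathbb Q_a$ be the law of

$$
Y_{t,j}=G_{t,j}+\sqrt\theta\sum_{i=1}^na_i\zeta_{t-i+1,j}.
$$

Suppose $a$ is flat. By the Fejér–Riesz theorem there is $a'\in\mathbb R^n$ such that the squared moduli of the transfer functions of $a/b$ and $a'$ sum to one. Each coordinate of $G$ can then be represented as $(a/b)*g+a'*g'$, with independent standard Gaussian white noises $g,g'$. Each coordinate of $Y$ becomes

$$
(a/b)*(g+h\zeta)+a'*g'.
$$

The variable $g+h\zeta$ has variance at least one and $L^q$ norm at most $\sqrt q+h\varpi^{1/q}\le\mu$. After standardizing it, we see that $\mathbb Q_a$ is a finite-order moving average in $\mathcal L(q,\mu,0)$. Hence $\mathbb Q_a(\widehat\Delta<\infty)\le\alpha$ for every flat $a$.

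**Step 4: One shock reproduces the change.** Let $\mathcal S_{\Delta,j}$ be the event that $\zeta_{\Delta+1,j}$ is the only nonzero shock, over all coordinates, at times in $(-n,\Delta+n]$. These $dT$ events are disjoint. Each has probability at least $\varpi(1-4dT\varpi)\ge\varpi/2$.

Draw $a$ from the law of $(Z_1,\dots,Z_n)$, independently of $G$ and $\zeta$. By symmetry and stationarity of $Z$, the observations up to time $\Delta+n$, given $\mathcal S_{\Delta,j}$, have exactly their law under $\mathbb P_{\Delta,j}$. Restricting to flat $a$ removes probability at most $1/4$. Therefore

$$
\alpha\ge\mathbb E\big[\mathbb 1\{a\text{ flat}\}\,\mathbb Q_a(\widehat\Delta<\infty)\big]
\ge\sum_{\Delta,j}\mathbb P(\mathcal S_{\Delta,j})\Big\{\mathbb P_{\Delta,j}(\mathcal C_\Delta)-\frac14\Big\}
>\frac{dT\varpi}8=\alpha.
$$

This is a contradiction. Hence $\theta b^2>(\mu^2/4)\{dT/(8\alpha)\}^{2/q}$, and Step 2 gives both statements of (ii). $\square$

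### 3.5.5 Proof of Theorem 3.4.1

In this proof, constants may also depend on $p$ and $\ell$.

**Step 1: Upper bound.** Use the single scale $n=\lceil C_1R\rceil$. Put $\delta_{n,g}=\alpha n/(2T)$ for $2\le g\le T/n$, and set all other levels to zero. The levels sum to at most $\alpha/2$, so (a) holds.

If $c$ is small, then $n\le T/12$, and $g=\lceil\Delta/(6n)\rceil$ lies in the stated range. Since $n\ge\kappa^{-2}$,

$$
\log(d/\delta_{n,g})\le2\log(\kappa^2dT/\alpha),\qquad dn/\delta_{n,g}=2dT/\alpha.
$$

For $C_1$ large we obtain $n\ge\ell$ and $n^{-1/2}+\rho\le\kappa/8$. By (3.5.1), (b) holds with $D=12n$.

**Step 2: The alternatives satisfy Assumption 4.** For $G$ and for Gaussian $w$, this follows from Lemma 3.1.1.

For the chirp, write $\psi_t=\sqrt2t^2+Ut+V$. A time shift acts by $(U,V)\mapsto(U+2\sqrt2,\,V+U+\sqrt2)$ modulo one, which preserves the uniform law. Moreover,

$$
w_tw_{t-h}=\cos2\pi(\psi_t-\psi_{t-h})+\cos2\pi(\psi_t+\psi_{t-h}).
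$$

The first term is one for $h=0$. For $h\ne0$ it has mean zero and a linear phase with irrational slope $2\sqrt2h$, so its partial sums are bounded by $C(h)$. The second term has mean zero, and its sums over $n$ consecutive times are $O(\sqrt n)$ by (3.5.2).

The sample lag-$\ell$ autocovariance of $Z$ is therefore within $C/\sqrt n$ of one. Given $Z$, its sample cross-products with $G$ are centered with variance at most $C/n$. Finally, (2.2.1), (3.5.2) and the triangle inequality in $L^4$ give $\mathbb E\widehat v_j\le C$.

Thus both versions of (3.4.1) satisfy Assumption 4 with $v=1$ after multiplication by a constant $\sigma=\sigma(\ell)\le1$.

**Step 3: Lower bound.** Take $\theta=\kappa/\sigma^2$, which is at most $1/8$ when $c$ is small. Let a stopping time satisfy (a) and (b) with delay $D$. We may assume $D\le T$, since otherwise there is nothing to prove.

The null class is invariant under scaling and contains the pre-change law. The rule $Y\mapsto\widehat\Delta(\sigma Y)$ therefore satisfies (a), and

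$$
\mathbb P_{\Delta,j}(\Delta<\widehat\Delta\le\Delta+D)\ge3/4-\alpha>1/2
$$

for both choices of $w$.

Since $\theta\ge\kappa$ and $\kappa^2dT/\alpha\ge64$, Proposition 3.4.1(i) gives $D\ge c\kappa^{-2}\log(\kappa^2dT/\alpha)$. For $q<\infty$, part (ii) with the chirp gives $D\ge c\kappa^{-1}(dT/\alpha)^{2/q}$. For $q=\infty$ the first term of $R$ dominates. In all cases $D\ge cR$. $\square$
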